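\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}:}
\newcommand{\qed}{\hfill\emph{Q.E.D.}\medskip}
\begin{document}

\title{Exact Uniform Rates for Kernel Estimators of Dependent Data over Infinite-Dimensional Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact worst-case rate of kernel estimators for polynomially $\beta$-mixing data, uniformly in the bandwidth and over classes of responses and regressors with polynomial entropy. The rate stated for this problem by Escanciano (2020) fails by a power of the bandwidth, even under independence. Our matching upper and lower bounds correct it, and they extend to nonsummable mixing coefficients and larger classes. We also find the minimax rate and attain it with a trimmed kernel estimator. Additional conditions restore the classical rate, and we apply this to conditional Expected Shortfall.

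\begin{description}
\item[Keywords:] Kernel estimation; Absolute regularity; Bracketing; Minimax rates.
\item[\emph{JEL classification:}] C14; C22.
\end{description}
\end{abstract}

\section{Introduction}

The classical uniform rate for the stochastic error of a kernel estimator in dimension $d$ is $\{\log n/(nh^d)\}^{1/2}$. Einmahl and Mason (2005) obtained it for independent data, uniformly in the bandwidth and over VC classes of responses. Masry (1996), Hansen (2008) and Kristensen (2009) treat mixing data. Alvarez and Pinto (2023) give uniform-in-bandwidth bounds for bounded classes, a fixed regressor and geometric mixing. When responses and regressors come from a nonparametric first step, the supremum must also run over infinite-dimensional classes. For independent data see Mammen, Rothe and Schienle (2012), whose remainder bounds already depend on the entropy of the regressors, and Escanciano, Jacho-Ch\'avez and Lewbel (2014).

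The closest work is Escanciano (2020). His Theorem 2.1 states the stochastic rate $(nh^d)^{-1/2}$ over such classes under polynomial $\beta$-mixing. A logarithm is known to be necessary even for a single density (Gin\'e and Guillou, 2002), and we show that no logarithmic factor repairs the statement. Its proof bounds the inverse mixing function by $x^b$ rather than $x^{-1/b}$, and omits the entropy of the classes at the scale of the kernel window.

We replace that theorem by one that cannot be improved. Let $u$ and $v$ be the entropy exponents of the regressors and responses, $b$ the mixing exponent and $\delta$ the tail exponent. In the leading case the exact stochastic rate is
\begin{equation}\label{D}
(nh^{d^*})^{-1/2},\qquad d^*=d+\frac{d\delta}{b(\delta-2)}+\max\Big\{u,\frac{dv}{2}\Big\}.
\end{equation}
Theorems \ref{upper} and \ref{lower} give the rate in the other cases too, with no logarithmic gap. They go beyond the earlier restrictions $b>\delta/(\delta-2)$, $v<2$ and, when $d\ge2$, $u<1$. Theorem \ref{minimax} gives the best rate attainable by any estimator. Theorem \ref{classical} gives conditions under which an infinite-dimensional class of responses costs nothing.

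The upper bounds combine the adaptive truncation of Ossiander (1987) with a coupling whose block length changes along the chain. This idea goes back to Doukhan, Massart and Rio (1995), and was developed by Deb and Mukherjee (2024) and Pouzo (2024). The $\beta$-mixing inequalities of Deb and Mukherjee concern bounded classes and $L_s$ brackets with $s>2$, so we prove a version suited to $L_2$ brackets and heavy tails. The exact rate needs a further step, in which responses of different magnitudes are counted in windows of different widths. The lower bounds use Markov chains that linger in rare states, in the spirit of Doukhan, Massart and Rio (1994), and Assouad's method.

We write $|\cdot|$ for the maximum norm of a vector, $P$ for the marginal law of the data, $P_n$ for the empirical measure and $\|\cdot\|_2$ for the $L_2(P)$ norm. Covering numbers, with centres in the class, and bracketing numbers are denoted by $N$ and $N_{[\cdot]}$. For an integer $r\ge1$, $C^r_M(\R^d)$ consists of the functions whose derivatives of order less than $r$ are bounded by $M$, those of order $r-1$ being $M$-Lipschitz. The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the kernel, the dimensions and the constants in the assumptions. Expectations of suprema are outer expectations.

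\section{Uniform Rate Results}

We observe Euclidean random vectors $Z_t=(Y_t,X_t)$, $1\le t\le n$, from a strictly stationary sequence. Its coefficient $\beta_j$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge j}$ and the product of their laws. Let $\Upsilon$ be a class of real functions of $Z_t$ with envelope $G$, and $\W$ a class of $\R^d$-valued functions of $X_t$. For $\psi=(\varphi,W)\in\Psi=\Upsilon\times\W$, let $f_W$ be the density of $W(X_t)$, let $m_\psi(w)=\E[\varphi(Z_t)\mid W(X_t)=w]$, and put $T_\psi=m_\psi f_W$. The estimator is
\[
\widehat T_{\psi,h}(w)=\frac1{nh^d}\sum_{t=1}^n\varphi(Z_t)K\Big(\frac{w-W(X_t)}h\Big),\qquad K(x)=\prod_{l=1}^dK_0(x_l).
\]
We write $\|\cdot\|_\Psi$ for the supremum norm over $\psi\in\Psi$ and $w\in\R^d$.

\begin{assumption}\label{dgp}
For some $0<b\le\infty$, $\beta_j\le C_0j^{-b}$ for all $j\ge1$. The value $b=\infty$ stands for independence.
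\end{assumption}

For $2<\delta<\infty$ put
\[
\gamma=\frac b{b+1},\qquad \kappa=\frac{\delta}{b(\delta-2)},\qquad A=\frac{\delta}{\gamma(\delta-2)}=\frac\delta{\delta-2}+\kappa,
\]
with $\gamma=1$ and $\kappa=0$ if $b=\infty$. Throughout we exclude the boundary value $\kappa=1$.

\begin{assumption}\label{classes}
(i) $P(G>x)\le C_0x^{-\delta}$ for $x>0$, and every $W\in\W$ satisfies $f_W\le C_0$ and $\E[G(Z_t)^2\mid W(X_t)]\le C_0$. (ii) For some $0<v<2/\gamma$, some $0<u<\min\{d,2\}$ and all $\eps\in(0,1]$,
\[
\log N_{[\cdot]}(\eps,\Upsilon,\|\cdot\|_2)\le C_0\eps^{-v},\qquad \log N(\eps,\W,\|\cdot\|_\infty)\le C_0\eps^{-u}.
\]
\end{assumption}

\begin{assumption}\label{smooth}
$T_\psi\in C^r_{C_0}(\R^d)$ for every $\psi\in\Psi$.
\end{assumption}

\begin{assumption}\label{kernel}
$K_0$ is Lipschitz, and $|K_0(x)|+|K_0'(x)|\le C(1+|x|)^{-\zeta}$ a.e.\ for some $\zeta>1$. Also $\int K_0=1$, $\int|x^rK_0(x)|dx<\infty$, and $\int x^lK_0(x)dx=0$ for integers $0<l<r$.
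\end{assumption}

\begin{assumption}\label{band}
The deterministic sequences $a_n\le b_n$ satisfy $b_n\to0$ and $na_n^d\ge1$.
\end{assumption}

Our bounds apply to any data-dependent bandwidth that lies in $[a_n,b_n]$ with probability tending to one. Assumption \ref{smooth} is used only for the bias, and is imposed on all of $\R^d$ to rule out boundary effects. Assumption \ref{kernel} covers the kernels in Escanciano (2020), since $|K_0'(x)|\lesssim|x|^{-\zeta}$ and $\int x^2|K_0|<\infty$ give $|K_0(x)|\lesssim|x|^{-1-\zeta/2}$ for large $|x|$. That paper also allows $L_2$ covering numbers for $\W$, but these do not even ensure consistency. For example, let $X_t$ be standard normal and $\Upsilon=\{1\}$, and let $\W$ contain all functions equal to the identity off a finite set. The $L_2$ covering number is one, yet $\|\widehat T_h\|_\Psi=\|K\|_\infty/h$.

To define the rate, let $\theta(H)=(H/n)^\gamma$ and
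\[
\omega(\eps,H)=
\begin{cases}
\min\{\eps\,\theta(H)^{1/2},\ \eps^{1-\kappa}(H/n)^{1/2}\},&\kappa<1,\\
\min\{\eps\,\theta(H)^{1/2},\ \theta(H)^{1-1/\delta}\},&\kappa>1.
\end{cases}
\]
The contributions of the regressors and of the responses are, respectively,
\[
I_n(h)=\omega(h^{d/2},h^{-u}),\qquad J_n(h)=\int_0^{h^{d/2}}\omega(\eps,\eps^{-v})\frac{d\eps}\eps .
\]
With $\rho_n=n^{-1/(u+dA)}$, set
\[
R_n(h)=\frac{I_n(h\vee\rho_n)+J_n(h)}{h^d},\qquad
\widetilde R_n(h)=\frac{I_n(h)+J_n(h)}{h^d},\qquad d_n=R_n(a_n)+b_n^r .
\]
We always have $\widetilde R_n\le R_n$.

\begin{theorem}\label{upper}
Under Assumptions \ref{dgp}, \ref{classes} and \ref{kernel}, for all $n$ and $n^{-1/d}\le a\le1$,
\[
\E\sup_{a\le h\le1}\|\widehat T_h-\E\widehat T_h\|_\Psi\le CR_n(a).
\]
Under Assumptions \ref{dgp}--\ref{band}, $\sup_{a_n\le h\le b_n}\|\widehat T_h-T\|_\Psi=O_\PP(d_n)$.
\end{theorem}

\begin{theorem}\label{lower}
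Fix $b,\delta,d,u,v$ and the kernel as above. There are classes $\Upsilon,\W$, an envelope $G$ and constants $C_0,c>0$ with the following property. Let $a_n\to0$, and let $\mathcal N$ be an infinite set of integers on which $\widetilde R_n(a_n)\le1$. Then some process, not depending on $n$, satisfies Assumptions \ref{dgp}--\ref{smooth} with $T\equiv0$ and
\[
\PP\big(\|\widehat T_{a_n}-T\|_\Psi\ge cR_n(a_n)\big)\ge c\quad\text{for infinitely many }n\in\mathcal N.
\]
\end{theorem}

The rate is easy to evaluate. If $v<2(1-\kappa)$ and $h\ge n^{-1/(dA+\max\{u,dv/2\})}$, then $R_n(h)$ has the order (\ref{D}). For larger $v$, put $\eps_n=n^{-1/(v+2A)}$. When $h^{d/2}\ge2\eps_n$,
\[
J_n(h)\asymp
\begin{cases}
n^{-1/2}\log(h^{d/2}/\eps_n),&v=2(1-\kappa),\\
\eps_n^{2(\delta-1)/(\delta-2)},&v>2(1-\kappa).
\end{cases}
\]
When $h^{d/2}<2\eps_n$, we have $J_n(h)\asymp h^{d/2}(nh^{dv/2})^{-\gamma/2}$ in all cases.

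As an example, take independent data with $d=1$, $r=2$, $u=1/2$, $v=1$, $\delta=4$ and $a_n=b_n=n^{-1/5}$. The hypotheses of Theorem 2.1 in Escanciano (2020) hold with three moments, and it asserts the rate $n^{-2/5}$. The exact worst-case rate is $n^{-7/20}$.

The loss is not a defect of kernel methods. Let $\widetilde T_{\psi,h}$ be $\widehat T_{\psi,h}$ with $\varphi$ replaced by $\varphi1\{G\le M_n(h)\}$, where
\[
M_n(h)=\min\{h^{d/2}\theta(h^{-u})^{-1/2},\ \theta(h^{-u})^{-1/\delta}\}.
\]
For large $n$ the equation $\widetilde R_n(h)=h^r$ has a unique root $h_n\in(0,1)$, and $h_n\to0$. Given $\Upsilon,\W,G$, let $\mathcal P$ be the set of laws of processes that satisfy Assumptions \ref{dgp}--\ref{smooth}.

\begin{theorem}\label{minimax}
Let Assumption \ref{kernel} hold and let $n$ be large. For any classes,
\[
\sup_{\mathcal P}\E\|\widetilde T_{h_n}-T\|_\Psi\le Ch_n^r,
\]
and the same holds for $\widehat T_{h_n}$ if $\delta\ge2+d/r$. For the classes of Theorem \ref{lower} and all sufficiently large $C_0$, every estimator $\check T$ satisfies
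\[
\sup_{\mathcal P}\E\|\check T-T\|_\Psi\ge ch_n^r.
\]
\end{theorem}

If $v<2(1-\kappa)$ and $\delta\ge2+d/r$, the minimax rate is thus $n^{-r/(2r+d^*)}$. The threshold $2+d/r$ also appears in Chen and Christensen (2015) for series estimation of a single regression function.

Next we give conditions that restore the classical rate. Part (ii) is a version of the joint density condition in Hansen (2008).

\begin{assumption}\label{local}
For some $0<v<2$ with $4\kappa+v\le2$, and all $\eps\in(0,1]$:
(i) $\Upsilon$ is covered by at most $\exp(C_0\eps^{-v})$ brackets whose widths $D$ satisfy $\E[D(Z_t)^2\mid W(X_t)]\le\eps^2$ for every $W\in\W$;
(ii) for some $j_0$, all $j\ge j_0$, all $W\in\W$ and all cubes $B$,
\[
\E[G(Z_0)G(Z_j)1\{W(X_0)\in B,\,W(X_j)\in B\}]\le C_0\,\mathrm{vol}(B)^2;
\]
(iii) $\log N(\eps,\W,\|\cdot/F\|_\infty)\le C_0\log(2/\eps)$ for a fixed function $F\ge1$ with $\E F(X_t)\le C_0$.
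\end{assumption}

Define
\[
\lambda=\frac{1-v/2-\kappa}{(1-v/2)\delta/(\delta-2)+\kappa},\qquad d_n'=\sqrt{\frac{\log n}{na_n^d}}+b_n^r .
\]

\begin{theorem}\label{classical}
Let Assumptions \ref{dgp}, \ref{classes}(i) and \ref{smooth}--\ref{local} hold, and let $a_n^d\gtrsim(\log n/n)^\lambda$. Then $\sup_{a_n\le h\le b_n}\|\widehat T_h-T\|_\Psi=O_\PP(d_n')$.
\end{theorem}

For independent data $\lambda=1-2/\delta$, which is the bandwidth range of Einmahl and Mason (2005). We do not claim that $\lambda$ is optimal in general.

Finally, suppose that $1\in\Upsilon$. Let $\widehat f_{W,h}=\widehat T_{(1,W),h}$ and $\widehat m_{\psi,h}=\widehat T_{\psi,h}/\widehat f_{W,h}$. Given $\ell_n>0$, let $\tau_n=\inf\{f_W(w):W\in\W,\,|w|\le\ell_n\}$.

\begin{corollary}\label{NW}
If Assumptions \ref{dgp}--\ref{band} hold and $d_n/\tau_n\to0$, then
\[
\sup_{a_n\le h\le b_n}\sup_{\psi\in\Psi}\sup_{|w|\le\ell_n}|\widehat m_{\psi,h}(w)-m_\psi(w)|=O_\PP(d_n/\tau_n).
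\]
Under the hypotheses of Theorem \ref{classical}, $d_n$ may be replaced by $d_n'$ throughout.
\end{corollary}

\section{Application to Conditional Expected Shortfall Processes}

Extending Scaillet (2004), Escanciano (2020) considers
\[
CES_{a,\vartheta,g}(w)=\E[-a^\top Y_t\mid -a^\top Y_t>g(X_t),\ \vartheta^\top X_t=w].
\]
Here $Y_t\in\R^q$, the portfolio $a$ has Euclidean norm $|a|_2=1$, the coefficient $\vartheta$ ranges over a bounded set, and the threshold $g$ ranges over a class $\mathcal C$. Put $\varphi_2=1\{-a^\top y>g(x)\}$, $\varphi_1=-a^\top y\,\varphi_2$, $W(x)=\vartheta^\top x$ and $\psi_j=(\varphi_j,W)$. Then $CES=T_{\psi_1}/T_{\psi_2}$, and its estimator is $\widehat{CES}=\widehat T_{\psi_1,h}/\widehat T_{\psi_2,h}$. Let $\Upsilon$ consist of all these $\varphi_1$ and $\varphi_2$, with $G=1+|y|_2$.

\begin{assumption}\label{es}
(i) $Y_t$ has a conditional density given $X_t$ that is at most $C_0(1+|y|_2)^{-q-\delta}$. (ii) $\log N(\eps,\mathcal C,\|\cdot\|_\infty)\le C_0\eps^{-v_c}$, where $0<v_c<1$ and $2\kappa+v_c\le1$. (iii) $\E|X_t|\le C_0$, $f_W\le C_0$ for all $W$, and Assumption \ref{local}(ii) holds.
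\end{assumption}

Take $d=1$ and $v=2v_c$ in $\lambda$ and $d_n'$. Let $\tau_n$ now be the infimum of $T_{\psi_2}(w)$ over $a,\vartheta,g$ and $|w|\le\ell_n$.

\begin{theorem}\label{ES}
Let Assumptions \ref{dgp}, \ref{smooth}--\ref{band} and \ref{es} hold, with $a_n\gtrsim(\log n/n)^\lambda$ and $d_n'/\tau_n\to0$. Then
\[
\sup_{a_n\le h\le b_n}\sup_{a,\vartheta,g}\sup_{|w|\le\ell_n}
\frac{|\widehat{CES}_{a,\vartheta,g}(w)-CES_{a,\vartheta,g}(w)|}{1+|CES_{a,\vartheta,g}(w)|}=O_\PP(d_n'/\tau_n).
\]
\end{theorem}

\section{Proofs}

We first record some properties of $\omega$. Each of its branches is a monomial with exponent in $[0,1]$ for $\eps$ and in $[\gamma/2,1/2]$ for $H$. Hence $\omega$ is nondecreasing in both arguments and, for $x\ge1$,
\begin{equation}\label{scale}
\omega(x\eps,H)\le x\,\omega(\eps,H),\qquad x^{\gamma/2}\le\frac{\omega(\eps,xH)}{\omega(\eps,H)}\le x^{1/2},\qquad R_n(xh)\le x^{-d/2}R_n(h).
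\end{equation}
The last inequality also holds for $\widetilde R_n$. With $\theta=\theta(H)$, we have the identity $\eps^{1-\kappa}(H/n)^{1/2}=(\eps\theta^{1/2})^{1-\kappa}(\theta^{1-1/\delta})^\kappa$. Therefore
\begin{equation}\label{sand}
\omega_0(\eps,H):=\min\{\eps\theta^{1/2},\theta^{1-1/\delta}\}\le\omega(\eps,H)\le\eps\theta^{1/2},
\end{equation}
with equality throughout if $\eps^{2A}\le H/n$. In particular $M_n(s)\theta(s^{-u})\le I_n(s)$ for all $s$, and
\begin{equation}\label{small}
M_n(s)\theta(s^{-u})=s^d/M_n(s)=I_n(s)=n^{-\gamma/2}s^{(d-u\gamma)/2}\qquad(s\le\rho_n).
\end{equation}
The exponent $d-u\gamma$ is positive, so $\widetilde R_n\le R_n$.

Write $\nu_n=P_n-P$ and $k_1=\lfloor\log_2n\rfloor+1$. For $0\le k\le k_1$, put $\theta_k=\theta(2^k)$ and $q_k=\lceil(n/2^k)^{1-\gamma}\rceil$. Then $q_k2^k/n\asymp\theta_k$ and $\beta_{q_k}\lesssim\theta_k$. Say that a function $\Delta\ge0$ has \emph{size $e$ at level $k$} if
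\begin{itemize}
\item[(S1)] $\mathrm{Var}\sum_{t=1}^mg(Z_t)\le mn2^{-k}e^2$ whenever $|g|\le\Delta$ and $m\le q_k$;
\item[(S2)] $P(\Delta-e/\theta_k)_+\le e$.
\end{itemize}
The property is preserved when $\Delta$ decreases or $e$ increases, and it is homogeneous in $(\Delta,e)$. Sizes add when functions are added: for (S1), split $g$ proportionally and use Minkowski's inequality. An \emph{oscillation bound} for a set of functions is a measurable $\Delta$ with $|f-f'|\le\Delta$ for all its members $f,f'$.

\begin{lemma}\label{chain}
(i) Let $\mathcal G$ have at most $\exp(C2^k)$ members. If, for each $g\in\mathcal G$, $|g|$ has size $e$ at level $k$ and $|g|\le Ce/\theta_k$, then $\E\max_{\mathcal G}|\nu_ng|\lesssim e$.

(ii) Let $0\le k_0<k_1$. Suppose that, for $k_0\le k\le k_1$, $\F$ has a partition into at most $\exp(C2^k)$ cells, each with an oscillation bound of size $e_k$ at level $k$. Suppose also that, for each $f\in\F$, $|f|$ has size $e_{k_0}$ at level $k_0$ and $|f|\le e_{k_0}/\theta_{k_0}$. Then $\E\sup_\F|\nu_nf|\lesssim\sum_{k=k_0}^{k_1}e_k$.
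\end{lemma}

\pf{Lemma \ref{chain}} (i) Cut the sample into blocks of length $q_k$, the last possibly shorter. By the coupling of Berbee (1979), there are copies of the blocks such that the odd copies are independent, the even copies are independent, and each copy differs from its original with probability at most $\beta_{q_k}$. Passing to the copies costs at most $2C(e/\theta_k)\beta_{q_k}\lesssim e$.

Consider $N$ sums of independent centred variables bounded by $B$, each sum having variance at most $V$. Bernstein's inequality bounds their expected maximum modulus by $C(\sqrt{V\log2N}+B\log2N)$. For either parity we have $V\le n^22^{-k}e^2$ and $B\lesssim q_ke/\theta_k$, so this bound is $O(ne)$.

(ii) Intersect the partitions to make them nested, which at most doubles $C$. Let $f_k$ be a fixed member of the level-$k$ cell of $f$, and $\Delta_k$ the bound for that cell. Put $M_k=2e_k/\theta_k$. We may assume $\Delta_{k_0}\le M_{k_0}$. Let $k^*(z)$ be the first $k$ with $\Delta_k(z)>M_k$, or $k_1$ if there is none. Then
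\[
f=f_{k_0}+\sum_{k>k_0}(f_k-f_{k-1})1\{k^*\ge k\}+\sum_{k>k_0}(f-f_k)1\{k^*=k\}.
\]
The $k$th term of the last sum is bounded in modulus by $g_k=(\Delta_k\wedge\Delta_{k-1})1\{k^*=k\}$. Its contribution to $|\nu_nf|$ is therefore at most $|\nu_ng_k|+2Pg_k$.

Both $g_k$ and the $k$th term of the first sum depend on $f$ only through its level-$k$ cell. Both are bounded in modulus by $\Delta_{k-1}\wedge M_{k-1}$. By (i) at level $k-1$, their expected maxima under $|\nu_n|$ are $O(e_{k-1})$. Part (i) also applies to $f_{k_0}$. For $k<k_1$, (S2) gives $Pg_k\le2P(\Delta_k-M_k/2)_+\le2e_k$. For $k=k_1$ it gives $Pg_k\le P\Delta_k\le2e_k$, because $\theta_{k_1}\ge1$. \qed

\begin{lemma}\label{size}
If $0\le\Delta\lesssim G$ and $\|\Delta\|_2\lesssim\eps\le1$, then $\Delta$ has size $C\omega(\eps,2^k)$ at level $k$. Condition (S2) alone holds with $e=C\omega_0(\eps,2^k)$.
\end{lemma}

\pf{Lemma \ref{size}} The bound $P(\Delta-M)_+\lesssim\min\{\eps^2/M,M^{1-\delta}\}$ proves the second claim. Let $|g|\le\Delta$, and let $Q(x)\lesssim x^{-1/\delta}$ be the upper quantile function of $|g|$. The covariance inequality of Rio (2017, Theorem 1.1) gives
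\begin{equation}\label{cov}
|\mathrm{Cov}(g(Z_0),g(Z_j))|\le2\int_0^{\beta_j}Q(x)^2dx\lesssim j^{-1/\kappa}\qquad(j\ge1),
\end{equation}
where the right side is read as zero if $b=\infty$. All covariances are also $O(\eps^2)$. For $m\le q_k$, it follows that $m^{-1}\mathrm{Var}\sum_{t\le m}g(Z_t)\lesssim q_k\eps^2$.

If $\kappa<1$, this quantity is also $O(\eps^{2-2\kappa})$, as one sees by splitting the sum of covariances at $j=\eps^{-2\kappa}$. If $\kappa>1$, it is also $O(q_k^{1-1/\kappa})=O(q_k\theta_k^{1-2/\delta})$. Multiplying by $2^k/n$ gives (S1). \qed

Let $\bar K$ be 1-Lipschitz, bounded by one and supported in $[-1,1]^d$. For a measurable set $S$, define
\[
\F_h(S)=\{1_S\,\varphi\,\bar K((w-W)/h'):\ (\varphi,W)\in\Psi,\ w\in\R^d,\ h\le h'\le2h\}.
\]
Let $\mu(E)=P(G^21_E)$. This measure has bounded total mass, and $\mu(W\in B)\lesssim\mathrm{vol}(B)$ for $W\in\W$.

\begin{lemma}\label{part}
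Let $h,\eta,\sigma\in(0,1]$. Suppose that $\W$ has an $\eta h$-net of $N$ elements for the supremum norm on $S$, and that $\Upsilon$ is covered by $N'$ brackets, whose widths $D$ we may take to be at most $2G$.

(i) There are at most $CN\sigma^{-2}$ sets $E$, each with $\mu(E)\lesssim h^d+\sigma^2$, such that every set $S\cap\{|W-w|\le2h\}$ lies in one of them.

(ii) $\F_h(S)$ has a partition into at most $CNN'\eta^{-d-1}\sigma^{-2}$ cells. Each cell has an oscillation bound $\Delta$ of one of two types:
\begin{itemize}
\item[(a)] $\Delta=C(D+\eta G)1\{|W_0-z|\le4h\}$ for some $W_0\in\W$ and $z\in\R^d$;
\item[(b)] $\Delta\le2G$ and $\|\Delta\|_2\lesssim\sigma$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{part}} Assign to $(W,w)$ a net element $W_0$ within $\eta h$ of $W$ and a point $z\in h\mathbb Z^d$ within $h$ of $w$. Then $S\cap\{|W-w|\le2h\}\subset E_z:=\{|W_0-z|\le4h\}$. For fixed $W_0$, no point lies in more than $9^d$ of the sets $E_z$, so $\sum_z\mu(E_z)\le C$.

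At most $C\sigma^{-2}$ points $z$ have $\mu(E_z)>\sigma^2$; call these heavy. List the other points and group them consecutively, closing a group as soon as its masses sum to more than $\sigma^2$. This gives at most $C\sigma^{-2}$ groups, and the union $E$ of each group has $\mu(E)\le2\sigma^2$. The heavy sets and these unions prove (i).

For (ii), each group defines one cell, with bound $2G1_E$. For heavy $z$, subdivide according to the bracket of $\varphi$ and a grid of mesh $\eta h$ for $(w,h')$. Within the resulting cell, the argument of $\bar K$ varies by at most $C\eta$ on $S\cap E_z$. This gives type (a). \qed

\pf{Theorem \ref{upper}} \emph{Step 1: the kernel.} Multiplying $K$ by the partition of unity $\prod_l(1-|x_l-z_l|)_+$, $z\in\mathbb Z^d$, gives $K=\sum_zc_z\bar K_z(\cdot-z)$. Each $\bar K_z$ has the properties required of $\bar K$, and the coefficients $c_z=C\prod_l(1+|z_l|)^{-\zeta}$ are summable. The supremum over $w$ absorbs the shifts. It therefore suffices to prove bounds that are uniform in $\bar K$.

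\emph{Step 2: the trimmed class.} Fix $h\in[n^{-1/d},1]$ and let $S=\{G\le M_n(h)\}$. We claim that
\begin{equation}\label{trim}
\E\sup_{\F_h(S)}|\nu_nf|\lesssim I_n(h)+J_n(h).
\end{equation}
Let $k_0=\lfloor\log_2h^{-u}\rfloor<k_1$. At level $k\ge k_0$, apply Lemma \ref{part} with brackets of $L_2$ width $2^{-k/v}$ and with
\[
\eta_k=2^{-(k-k_0)/u},\qquad \sigma_k=h^{d/2}\wedge2^{-k/v}.
\]
The logarithm of the number of cells is $O(2^k)$. By Lemma \ref{size}, the oscillation bounds have size
\[
e_k=C\omega(\sigma_k,2^k)+C\eta_k\omega(h^{d/2},2^k).
\]
Every $f\in\F_h(S)$ satisfies $|f|\le G$, $\|f\|_2\lesssim h^{d/2}$ and $|f|\le M_n(h)\lesssim I_n(h)/\theta_{k_0}$. Thus Lemma \ref{chain}(ii) applies.

By (\ref{scale}) and $u<2$, the second terms of $e_k$ sum to $O(I_n(h))$. The first terms increase geometrically while $2^{-k/v}>h^{d/2}$, and over that range they sum to $O(\omega(h^{d/2},h^{-dv/2}))=O(J_n(h))$. Each later one is at most a constant times the part of the integral $J_n(h)$ over $[2^{-(k+1)/v},2^{-k/v}]$. This proves (\ref{trim}).

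\emph{Step 3: large responses.} Removing the trimming adds at most $2\E\Xi$ to (\ref{trim}), where
\[
\Xi=\sup_{W,w}P_n\big(G1\{G>M_n(h),\ |W-w|\le2h\}\big).
\]
Let $\bar h=h\vee\rho_n$, so that $M_n(\bar h)=\theta(\bar h^{-u})^{-1/\delta}$. The part of $\E\Xi$ with $G>M_n(\bar h)$ is at most
\[
P(G1\{G>M_n(\bar h)\})\lesssim M_n(\bar h)^{1-\delta}=M_n(\bar h)\theta(\bar h^{-u})\le I_n(\bar h).
\]
If $h<\rho_n$, put $s_i=2^ih\wedge\rho_n$. Split the remaining part into the slices $M_n(s_i)<G\le M_n(s_{i+1})$, for those $i$ with $s_i<\rho_n$. For slice $i$, enlarge the window to radius $2s_i$. Cover it using Lemma \ref{part}(i) on the whole space, at scale $s_i$, with $\eta=1$ and $\sigma^2=s_i^d$.

We are left with at most $\exp(Cs_i^{-u})$ functions $g=G1_E1\{M_n(s_i)<G\le M_n(s_{i+1})\}$. By (\ref{small}), they satisfy
\[
\|g\|_2^2\lesssim s_i^d,\qquad Pg\lesssim s_i^d/M_n(s_i)=I_n(s_i),\qquad g\lesssim M_n(s_i)=I_n(s_i)/\theta(s_i^{-u}).
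\]
Lemmas \ref{size} and \ref{chain}(i), at level $\lfloor\log_2s_i^{-u}\rfloor$, give $\E\max_gP_ng\lesssim I_n(s_i)$. By (\ref{small}) these bounds sum to $O(I_n(\rho_n))$. Hence $\E\Xi\lesssim I_n(\bar h)$.

\emph{Step 4: conclusion.} The expected supremum over bandwidths in $[h,2h]$ is now $O(R_n(h))$. Summing over $h=2^ja\le1$ with (\ref{scale}) proves the first assertion. Taylor's formula and the vanishing moments of $K$ give
\begin{equation}\label{bias}
|\E\widehat T_{\psi,h}(w)-T_\psi(w)|=\Big|\int\{T_\psi(w-hx)-T_\psi(w)\}K(x)dx\Big|\lesssim h^r,
\end{equation}
which proves the second. \qed

\pf{Theorem \ref{lower}} \emph{Step 1: the classes.} The kernel $K$ is continuous, positive somewhere, and vanishes at infinity. So there are $x_0,x_1\in\R^d$ and $c_0,c_1\in(0,1]$ with
\begin{equation}\label{K}
K(x_0-y)\ge c_1,\qquad K(x_0-y)-K(x_1-y)\ge c_1\qquad(|y|\le c_0).
\end{equation}
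Put $C_1=1+|x_0-x_1|$. Let $Y$ be real and $X=(U,L)$, where $U\in\R^d$ and $L$ is a label, coded as an integer. The labels are $*$ and, for each $i\ge0$, the members of the two families
\[
\{(0,i,j):1\le j\le\lceil2^{iu}\rceil\},\qquad\{(1,i,j):1\le j\le\lceil2^{iv}\rceil\}.
\]
Let $\Upsilon$ consist of all functions $Y\sigma(L)$, where $\sigma$ takes arbitrary values $\pm1$ on the labels $(1,i,j)$ and equals one elsewhere. Take $G=|Y|$. Let $\W$ consist of all functions $U+\eta(L)$, where $|\eta(0,i,j)|\le C_12^{-i}$ and $\eta$ vanishes on the other labels. Then
\[
\log N(\eps,\W,\|\cdot\|_\infty)\lesssim\sum_{i:\,C_12^{-i}>\eps}2^{iu}\log(3C_12^{-i}/\eps)\lesssim\eps^{-u}.
\]
The bracketing condition holds for any law with
\begin{equation}\label{br}
\E[Y^21\{L\in(1,i,\cdot)\}]\le4^{-i}\quad\text{for all }i.
\end{equation}
To see this, fix $\sigma$ on the families with $2^{-i}\ge\eps/4$, and use the bracket $\pm|Y|$ on the remaining families $(1,i,\cdot)$.

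\emph{Step 2: stages and layers.} A \emph{stage} is a triple $(n,h,s)$ with $\widetilde R_n(h)\le1$ and $s\in\{h,h\vee\rho_n\}$ small, together with a centre $w_0$. It consists of the following \emph{layers}. Each layer has a family of $H$ labels, a number $\eps$ and a cube $B$.
\begin{itemize}
\item One regressor layer uses the family $(0,i,\cdot)$ with $s\le2^{-i}<2s$. It has $\eps=s^{d/2}$ and $B=w_0+[-c_0s,c_0s]^d$.
\item The response layers use the families $(1,i,\cdot)$, for the least $i$ with $2^{-i}\le h^{d/2}$ and for every larger $i$ with $2^{-i}\ge\eps_n$. They have $\eps=2^{-i}$ and $B=w_0+[-c_0h,c_0h]^d$.
\end{itemize}
For $\eps\le\eps_n$ we have $\omega(\eps,\eps^{-v})=n^{-\gamma/2}\eps^{1-v\gamma/2}$, and $v\gamma<2$. Together with (\ref{scale}), this gives
\begin{equation}\label{sum}
\sum_{\text{layers}}\omega(\eps,H)\asymp I_n(s)+J_n(h).
\end{equation}
For each layer put $\pi=\theta(H)\vee\eps^{2\delta/(\delta-2)}$ if $\kappa<1$, and $\pi=\theta(H)$ if $\kappa>1$. Let
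\[
M=\eps\pi^{-1/2}\wedge\pi^{-1/\delta},\qquad \bar N=n\pi^{1+1/b}/H.
\]
Substitution shows that
\begin{equation}\label{gain}
\bar N\ge1,\qquad M\pi/\sqrt{\bar N}=\omega(\eps,H).
\end{equation}

We check that $\pi\lesssim\mathrm{vol}(B)$. Since $\eps^{2\delta/(\delta-2)}\le\eps^2\lesssim\mathrm{vol}(B)$, it suffices to bound $\theta(H)$. By (\ref{sand}), the inequality $I_n(h)\le h^d$ implies
\begin{equation}\label{th}
\theta(h^{-u})\le h^d,
\end{equation}
which settles the regressor layer. In the same way, $J_n(h)\le h^d$ gives $\theta(H)\lesssim h^d$ for the first response layer. For the others, $\eps\ge\eps_n$ gives $\theta(H)\lesssim\eps^{2\delta/(\delta-2)}$.

If there are several response layers, then $\pi\asymp2^{-2i\delta/(\delta-2)}$ for all of them when $\kappa<1$, and $\pi\asymp(2^{iv}/n)^\gamma$ when $\kappa>1$. So each interval $[x,2x]$ contains boundedly many of the $\pi$'s.

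\emph{Step 3: the process.} Take the stages $(n,a_n,a_n\vee\rho_n)$ along a sequence in $\mathcal N$. Since $s\to0$, the sequence can be chosen so sparse, and the centres so placed, that:
\begin{itemize}
\item different stages use different families;
\item every $\pi$ is less than half of every $\pi$ from an earlier stage, and $\sum\pi\le1/2$;
\item the cubes $w_0+[-3C_1s,3C_1s]^d$ are disjoint subsets of $[0,1]^d$.
\end{itemize}
A \emph{mark} for a layer is inactive with probability $1-\pi$. Otherwise it consists of a uniform label from the family, a uniform point of $B$ and a symmetric sign $\xi$, all independent. Each layer has a stationary Markov chain of marks. At each step the chain draws a fresh mark with probability $\pi^{1/b}$, and otherwise keeps its mark. The chains are independent.

If exactly one layer is active at time $t$, then $L_t$ and $U_t$ are its label and point, and $Y_t=M\xi$. Otherwise $L_t=*$, $Y_t=0$, and $U_t$ is an independent uniform point of $[0,1]^d$. Thus $\PP(L_t=*)\ge1/2$, and a label in use has probability $\chi\pi/H$, where $\chi\in[1/2,1]$ depends on the layer.

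For a stationary Markov chain, $\beta_j$ is the mean total variation distance between the $j$-step law and the stationary law. For independent sequences, $\beta_j$ is subadditive. Both facts are in Bradley (2005). Since each interval $[x,2x]$ contains boundedly many $\pi$'s,
\[
\beta_j\le\sum_{\text{layers}}2\pi(1-\pi^{1/b})^j\lesssim j^{-b},\qquad P(G>x)\le\sum_{\pi<x^{-\delta}}\pi\lesssim x^{-\delta}.
\]
For $b=\infty$ the sequence is independent.

Within a stage, $\sum(1+M^2)\pi/\mathrm{vol}(B)\le C$, because $M^2\pi\le\eps^2$ and $\pi\lesssim\mathrm{vol}(B)$, and the sums are dominated by geometric series. Every $W$ keeps the points of a stage inside its enlarged cube. Hence $f_W$ and $f_W\,\E[G^2\mid W=\cdot\,]$ are bounded. The latter vanishes off $[0,1]^d$, and $f_W\ge1/2$ on $[0,1]^d$. Condition (\ref{br}) holds, and $T\equiv0$ by the symmetry of the signs. So Assumptions \ref{dgp}--\ref{smooth} hold.

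\emph{Step 4: the error.} Fix a stage and put $w=w_0+hx_0$. The sum $nh^d\widehat T_{\psi,h}(w)$ splits into contributions of the labels, and these can be varied separately through $\psi$. For each label $l$ of the stage, let $S_l$ be the difference of its contributions under two choices:
\begin{itemize}
\item for a response label, $\sigma(l)=1$ and $\sigma(l)=-1$;
\item for a regressor label, $\eta(l)=\eta_l$ and $\eta(l)=\eta_l+h(x_0-x_1)$, where $|\eta_l|\le s$ is specified below.
\end{itemize}
Then $2nh^d\|\widehat T_h\|_\Psi\ge V:=\sum_l|S_l|$.

Cut $\{1,\dots,n\}$ into runs at the fresh draws of the layer of $l$. Let $N_l$ be the number of runs whose mark has label $l$. For the $j$th such run, let $m_j$ count its times with $L_t=l$. Take $\eta_l=0$ if $s=h$. If $s>h$, let $\eta_l$ move the point of the first run with largest $m_j$ to $w_0$, with $\eta_l=0$ if there is no run. Call the regressor labels exceptional when $s>h$. In that case $s=\rho_n$, so $\bar N\asymp1$.

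We have $S_l=M\sum_j\xi_jm_jz_j$, where the weights $z_j$ are bounded and do not depend on the signs. By (\ref{K}), $z_j\ge c_1$ for every run if $l$ is not exceptional, and for the selected run if it is. Put $e=1/2$ in the first case and $e=1$ in the second. Khintchine's inequality gives
\[
\E|S_l|\gtrsim M\,\E\Big(\sum_jm_j^2z_j^2\Big)^{1/2}\gtrsim M\sum_{t=1}^n\PP(L_t=l)\,\E[N_l^{-e}\mid L_t=l].
\]
The event $L_t=l$ is independent of the drawing times, and given these times the marks of the runs are independent. So $\E[N_l\mid L_t=l]\le1+n\pi^{1/b}\pi/H\le2\bar N$. Jensen's inequality and (\ref{gain}) now give $\E|S_l|\gtrsim n\omega(\eps,H)/H$. On the other hand,
\[
\E S_l^2\lesssim M^2\frac\pi H\sum_{t,t'\le n}(1-\pi^{1/b})^{|t-t'|}\le\frac{2M^2n\pi^{1-1/b}}H=2\Big(\frac{n\omega(\eps,H)}H\Big)^2 .
\]
Summing over the labels and using (\ref{sum}), we obtain $\E V\gtrsim nh^dR_n(h)\gtrsim(\E V^2)^{1/2}$. The Paley--Zygmund inequality completes the proof. \qed

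\pf{Theorem \ref{minimax}} Write $h=h_n$. Since $\widetilde R_n(h)\le1$, (\ref{th}) gives $nh^d\ge1$. Trimming changes the mean of the estimator by at most
\[
Ch^{-d}\min\{h^d/M_n(h),\,M_n(h)^{1-\delta}\}\lesssim h^{-d}I_n(h).
\]
The first bound follows from this, (\ref{trim}) and (\ref{bias}). If $\delta\ge2+d/r$, then
\[
\widetilde R_n(\rho_n)\ge\rho_n^{-d}I_n(\rho_n)=\rho_n^{d/(\delta-2)}\ge\rho_n^r .
\]
Hence $h\ge\rho_n$ and $R_n(h)=h^r$, so Theorem \ref{upper} and (\ref{bias}) give the claim for $\widehat T_h$.

For the lower bound, use the preceding construction with the single stage $(n,h,h)$, centred in $[0,1]^d$. Let $g$ be smooth and supported in $(-1,1)^d$, with $0\le g\le g(0)=1$. For a vector $\tau=(\tau_l)$ of signs, define $\PP_\tau$ by changing only the law of $\xi$. Given the label $l$ and the point $U$ of a mark, $\xi$ now has mean $\tau_l\,g((U-w_0)/(c_0h))/(2\sqrt{\bar N})$. The verification of Assumptions \ref{dgp} and \ref{classes} is unchanged, and
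\[
T^\tau_\psi(w)=\sum_l\sigma(l)\tau_l\alpha_l\,g\Big(\frac{w-\eta(l)-w_0}{c_0h}\Big),\qquad
\alpha_l=\frac{\chi M\pi}{2H\sqrt{\bar N}(2c_0h)^d}.
\]
By (\ref{sum}) and (\ref{gain}), $\sum_l\alpha_l\asymp\widetilde R_n(h)=h^r$. So Assumption \ref{smooth} holds when $C_0$ is large.

At $w=w_0$, the coefficient of $\tau_l\alpha_l$ can be chosen separately for each $l$. It can be $\pm1$ for a response label, and $0$ or $1$ for a regressor label. Therefore
\[
\|T^\tau-T^{\tau'}\|_\Psi\ge\sum_l\alpha_l1\{\tau_l\ne\tau_l'\}.
\]
Given $\check T$, let $\hat\tau$ minimize $\|\check T-T^{\hat\tau}\|_\Psi$. Then $\|\check T-T^\tau\|_\Psi\ge\frac12\sum_l\alpha_l1\{\hat\tau_l\ne\tau_l\}$.

Suppose that $\tau$ and $\tau'$ differ only at $l$. Even if all the chains are observed up to time $n$, the two laws differ only in the signs of the $N_l$ runs with label $l$. Each such sign contributes at most $1/\bar N$ to the Kullback--Leibler divergence, and $\E N_l\le2\bar N$. So the divergence is at most $2$. The two error probabilities of any test then sum to at least $\exp(-2)/2$ (Tsybakov, 2009, Lemma 2.6). Averaging over $\tau$ bounds the maximal risk below by $c\sum_l\alpha_l\asymp h^r$. \qed

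\pf{Theorem \ref{classical}} Fix $h\in[a_n,1]$. Put $p=h^d$, $k_0=\lfloor\log_2\log n\rfloor$, $e=(p\log n/n)^{1/2}$ and $S=\{G\le\theta_{k_0}^{-1/\delta},\,F\le n^2\}$. Since $2\gamma(1-1/\delta)-1=(1-\kappa)/A\ge\lambda$, the bandwidth condition gives $\theta_{k_0}^{1-1/\delta}\lesssim e$. Hence
\[
P(G1_{S^c})\lesssim\theta_{k_0}^{1-1/\delta}+n^{-1}\lesssim e .
\]
By Steps 1 and 4 of the proof of Theorem \ref{upper}, it remains to show that $\E\sup_{\F_h(S)}|\nu_nf|\lesssim e$.

Suppose that $|g|\lesssim G1\{|W-z|\le4h\}$ for some $W\in\W$, and that $\|g\|_2^2\lesssim\eta^2p$ with $\eta\le1$. Then $P|g|\lesssim p$. By Assumption \ref{local}(ii) and (\ref{cov}), the covariance at lag $j\ge j_0$ is $O(\min\{\eta^2p,p^2,j^{-1/\kappa}\})$. Therefore, for all $m$,
\begin{equation}\label{var}
m^{-1}\mathrm{Var}\sum_{t\le m}g(Z_t)\lesssim\eta^2p+(\eta^2p\wedge p^2)^{1-\kappa}.
\end{equation}
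For $\eta=1$ this is $O(p)$, because $\kappa\le1/2$. So, for each $f\in\F_h(S)$, $|f|$ is at most $Ce/\theta_{k_0}$ and has size $Ce$ at level $k_0$.

At level $k\ge k_0$, apply Lemma \ref{part} with $\eta_k=2^{-k/v}$, $\sigma_k=p\eta_k$, and the brackets of Assumption \ref{local}(i) for $\eps=\eta_k$. The net on $S$ has $\log N\lesssim\log(2n^2/(\eta_kh))\lesssim2^k$, so there are at most $\exp(C2^k)$ cells. By (\ref{var}) and Lemma \ref{size}, oscillation bounds of both types have size
\[
C(2^k/n)^{1/2}\big\{\eta_k\sqrt p+(\eta_k\sqrt p\wedge p)^{1-\kappa}\big\}+C\omega_0(\eta_k\sqrt p,2^k).
\]
Our conditions imply $v<2(1-\kappa)$. Splitting the sum at $\eta_k=\sqrt p$, the first terms add up to at most $Cn^{-1/2}(\sqrt p+p^{1-\kappa-v/4})\lesssim\sqrt{p/n}$.

The last term is the minimum of a decreasing and an increasing geometric sequence in $k$. Its sum is at most a constant times their common value at the crossing point, which is
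\[
(p^{v/2}/n)^{(\delta-1)/\{(\delta-2)(A+v/2)\}}.
\]
This is $O(\sqrt{p/n})$ precisely when $p\gtrsim n^{-\lambda}$. Lemma \ref{chain}(ii) finishes the proof. \qed

\pf{Corollary \ref{NW}} By Theorem \ref{upper} or \ref{classical}, with probability tending to one, $\widehat f_{W,h}\ge\tau_n/2$ throughout the range of the supremum. Assumption \ref{classes}(i) bounds $m_\psi$ uniformly. The result follows from
\[
\widehat m_{\psi,h}-m_\psi=\{\widehat T_{\psi,h}-T_\psi-m_\psi(\widehat f_{W,h}-f_W)\}/\widehat f_{W,h}.
\]
\qed

\pf{Theorem \ref{ES}} Assumption \ref{es} gives Assumption \ref{classes}(i), and Assumption \ref{local}(iii) holds with $F=1+|x|$. Let $|a-a_0|_2\le s$ and $\|g-g_0\|_\infty\le s$, with $s\le1$. Then each $\varphi_j$ differs from its value at $(a_0,g_0)$ by at most
\[
D_0=sG+G1\{|a_0^\top y+g_0(x)|\le sG\}.
\]
For fixed $x$, the set in this indicator meets the shell $2^i\le G<2^{i+1}$ in a set of volume $O(s2^{iq})$. Hence
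\[
\E[D_0^2\mid X_t]\lesssim s^2+s\sum_{i\ge0}2^{i(2-\delta)}\lesssim s .
\]
Taking $s=c\eps^2$ verifies Assumption \ref{local}(i) with $v=2v_c$. Theorem \ref{classical} now applies to the numerator and the denominator of $\widehat{CES}$. Conclude with the identity in the preceding proof, with $CES$ in place of $m_\psi$ and $T_{\psi_2}$ in place of $f_W$. \qed

\end{document}
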